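# Decentralized Safe Linear Bandits over Untrusted Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that cooperate over a graph $G$ on a $d$-dimensional linear bandit with an unknown linear safety constraint. Amani and Thrampoulidis showed that the network can stay safe for $T$ rounds with regret $\tilde O(\kappa d\sqrt{NT})$, where $1/\kappa$ is the safety margin. Their guarantee presumes that every message arrives as it was sent. We determine how far it can be strengthened.

If safety must survive the corruption of any $f$ links, then on every graph, for every $f$, and for polynomially large $T$, the minimax regret is
$$\tilde\Theta\Big(\kappa\sqrt T\,\big(d\sqrt N+\chi_f(G)\big)\Big),\qquad \chi_f(G)=\sum_{i=1}^N n_f(i)^{-1/2}.$$
Here $n_f(i)$ is the size of the smallest set of agents that contains $i$ and has at most $f$ outgoing links. The second term is paid even when nothing is corrupted, and it does not grow with the dimension. The matching algorithm rests on a structural fact about cuts: each agent can be given two fixed groups of witnesses, one of which stays connected to it under every attack.

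For time-varying decision sets the price is higher. When no link is trusted, the $N$-fold speed-up of cooperation falls to $\min(N,d^2)$ for a fixed set, to $\min(N,d)$ for sets chosen in advance, and to $1$ for sets chosen adaptively, up to logarithmic factors.

## 1 Introduction

In a linear bandit (LB), a learner repeatedly picks an action and observes a noisy linear reward. Networked applications add two features. Several agents face the same environment and can pool their observations, and every action must respect a constraint that is itself unknown. Amani and Thrampoulidis [AT20] combined the two. Their algorithm, Safe-DLUCB, spreads measurements of the constraint by gossip, and each agent builds its safe set from the pooled data. The leading term of its regret is that of a single learner who makes all $NT$ plays.

Pooling also makes the safety of each agent depend on numbers that it cannot check. A corrupted message about rewards costs some regret, whereas a corrupted message about the constraint can cause a violation. An agent can protect itself by ignoring its neighbors, but then it gives up cooperation.

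This paper asks how much cooperation is compatible with a safety guarantee that survives corrupted messages. We answer with lower bounds for all algorithms, and with algorithms that match them.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^TAx}$, and $e_k$ is the $k$-th basis vector. For a set $U$ of agents, $\partial U$ is the set of links with exactly one end in $U$. The letter $C$ denotes universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L:=\log(2\kappa dNT/\delta)$. We set $\gamma:=1+2\sqrt L$ and $L_N:=\log_2(2N)$.

### 1.1 Problem formulation

**Safe decentralized LB.** The agents are the vertices of a known connected undirected graph $G$. In round $t\in[T]$, agent $i$ plays $x_{i,t}$ from a known set $\mathcal D\subset\mathbb R^d$ and observes
$$y_{i,t}=\langle\theta_*,x_{i,t}\rangle+\eta_{i,t},\qquad z_{i,t}=\langle\mu_*,x_{i,t}\rangle+\zeta_{i,t}.$$
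It then sends a message to each neighbor. The vectors $\theta_*,\mu_*$ are unknown. An action $x$ is *safe* if $\langle\mu_*,x\rangle\le c$, where $c$ is known. With $x_*$ the best safe action, let $r_{i,t}=\langle\theta_*,x_*-x_{i,t}\rangle$ and $R_T=\sum_{i,t}r_{i,t}$.

**Untrusted links.** An *attack* fixes a set $F$ of at most $f$ links and replaces the messages on them arbitrarily. The attacker knows the instance and the algorithm, and reads all messages. The agents know $f$ but not $F$. They may use public and private randomness, but share no secret keys. A run with no attack is *clean*. A faulty agent can be emulated by corrupting all of its links.

**Goal.** An algorithm is *fail-safe* if, on every instance and under every attack, all actions are safe with probability at least $1-\delta$. The minimax regret $R^*$ is the infimum of the numbers $R$ such that some fail-safe algorithm has $\mathbb P(R_T\le R)\ge1-\delta$ in the clean run of every instance. The case $f=0$ is the problem of [AT20].

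### 1.2 Contributions

**Lower bound.** We show that $R^*=\Omega(\kappa\sqrt T(d\sqrt N+\chi_f))$. On a star, the possibility of one corrupted link already forces regret linear in $N$. See Section 2.1.

**Matching algorithm.** Witnessed Phased Elimination (WPE) attains this bound up to logarithmic factors and an additive term polylogarithmic in $T$. The logarithmic factors do not depend on $f$. See Sections 2.2 and 2.3.

**Time-varying decision sets.** With trusted links, fixed and time-varying sets have the same minimax rate. With untrusted links they separate. For adaptive sets, checking a correct value of $\mu_*$ is as costly as learning it. See Section 3.

### 1.3 Related works

**Decentralized and safe bandits.** Cooperative bandits are studied in [MKR19, WHCW19, BLM24], and single-agent safe LBs in [AAT19, MAAT19, PGB24, HTA24]. The multi-agent safe algorithms of [AT20, MSC25] assume authentic messages. To our knowledge, the only fail-safe guarantee previously available is the regret $\tilde O(\kappa dN\sqrt T)$ of agents that do not communicate.

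**Robust cooperation.** The works [MAPH22, VSS22, Shi26] bound the regret caused by corruptions that actually occur, without a safety constraint. Our lower bounds concern runs in which none occurs. The comparison between learning a model and verifying one is the subject of PAC verification [GRSY21].

**Techniques.** Simulating the far side of a cut is a classical argument in distributed computing [Dol82, FLM86], and our exchange step is a form of broadcast with abort [GL05]. The two-point argument behind Theorem 1 parallels lower bounds for honest confidence intervals [Low97]. Lattimore [Lat23] showed that adaptive covariates force wider confidence intervals for linear predictions. Theorem 3(b) shows such an effect even when the learner is told the right answer. We use Gomory–Hu trees [GH61] and heavy paths [ST83]. Tyurin [Tyu26] uses the former to describe bandwidth limits in decentralized optimization.

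## 2 Fixed Decision Sets

We make the following assumptions throughout.

**Assumption 1 (Noise).** The pairs $(\eta_{i,t},\zeta_{i,t})$ are independent, and each coordinate is zero-mean and 1-subGaussian.

**Assumption 2 (Boundedness).** Decision sets are convex compact subsets of the unit ball, and $\|\theta_*\|_2,\|\mu_*\|_2\le1$.

**Assumption 3 (Safe action).** Every decision set contains $0$. Also, $0<c\le1/5$ and $0<\delta\le1/40$.

The known safe action is thus the origin, as in [MAAT19] and the experiments of [AT20]. We put $\kappa=1/c$. The factor $\kappa_r$ of [AT20] equals $1+2\kappa$.

### 2.1 Lower bound

Call a nonempty set $U$ of agents *exposed* if $|\partial U|\le f$. The set of all agents is exposed. Define
$$n_f(i)=\min\{|U|: i\in U,\ U\text{ exposed}\},\qquad \chi_f=\sum_{i=1}^N n_f(i)^{-1/2}\in[\sqrt N,N].$$

**Theorem 1 (Price of untrusted links).** *Let $d\ge2$ and $T\ge16\kappa^2d^2$. For every $G$ and $f$,*
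$$R^*\ge C^{-1}\kappa\sqrt T\,\big(d\sqrt N+\chi_f\big).$$

An exposed set cannot tell the rest of the network from a simulation run by the attacker. Its members must therefore keep the distance from the constraint that their own $|U|T$ measurements justify. The proof, in Appendix A, allows messages of any size.

### 2.2 Two witnesses per agent

To match Theorem 1, agent $i$ should certify its actions from about $n_f(i)$ agents' data, without knowing which data are authentic. Three natural approaches lose polynomial factors.

- Trusting only the agents joined to $i$ by $f+1$ edge-disjoint paths is too cautious. On a path with $f=1$ it leaves everyone alone, although $\chi_1=\Theta(\sqrt N)$.
- A union bound over all sets $F$ costs a factor $\sqrt{f\log N}$.
- If every agent certifies all of the roughly $d$ exploration directions, the cost grows by $\sqrt d$. Agents must specialize in teams, and each agent needs its witnesses in its own team.

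The next lemma avoids all three losses.

**Lemma 1 (Two witnesses).** *For every $G$ and $f$, the agents can be numbered $1,\dots,N$ so that the following holds. For any partition of $[N]$ into $p$ intervals, called teams, there are integers $m_i\ge1$ such that the intervals*
$$J_i^-=\{i-m_i+1,\dots,i\},\qquad J_i^+=\{i,\dots,i+m_i-1\}$$
*satisfy:*

1. *both lie in the team of $i$;*
2. *every exposed set that contains $i$ contains $J_i^-$ or $J_i^+$;*
3. $\sum_i m_i^{-1/2}\le13L_N^2\,\chi_f+4\sqrt{pN}$.

The component of $i$ in $G-F$ is exposed. Hence, under every attack, one of the two groups is joined to $i$ by intact links. The proof is in Appendix B.

### 2.3 Witnessed Phased Elimination

Number the agents as in Lemma 1. Form $p=\min(N,2d)$ teams, each of size at least $N/(2p)$. Put $\rho=\lceil2d/p\rceil$ and $\ell_{\min}=\lceil16\gamma^2\kappa^2\rceil$.

**Exchange.** This subroutine lasts $2N$ rounds, during which everyone plays $0$.

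- In the first $N$ rounds, the agents flood one report each. Every agent fills a table with its own report and the first version it receives of each other report.
- In the last $N$ rounds, every agent sends its table to its neighbors. An agent becomes *alarmed* if its table is malformed, or if it receives anything other than a copy of that table.

An alarmed agent plays $0$ and sends an alarm signal in all later rounds.

**Exploration.** We use volumetric spanners [HK16]. For compact $Q\subset\mathbb R^d$ there are $u_1,\dots,u_{2d}\in Q$ and a linear map $\lambda$ with
$$x=\sum_{a}\lambda_a(x)u_a,\qquad\|\lambda(x)\|_2\le1\qquad(x\in Q).\tag{1}$$
Appendix C recalls the short proof. All agents break ties by the same rule.

**Algorithm 1: WPE for agent $i$.** Set $\mathcal D_1=\mathcal D$. For phases $k=1,2,\dots$, until round $T$:

1. Set $\epsilon_k=2^{-k}$, $\Delta_k=\min(1,\kappa\epsilon_k)$ and $\ell_k^*=900\gamma^2\kappa^2dp/(N\Delta_k^2)$. Compute a spanner of $\mathcal D_k$. The phase has $\rho$ slots. Give each team one spanner point per slot, using every point at least once.

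2. In each slot, let $u$ be the team's point and set $B_i=1$. Run $\lceil\log_2\kappa\rceil+1$ *warm-up* batches of length $\ell_{\min}$. Then run *main* batches of lengths $\ell_{\min},2\ell_{\min},4\ell_{\min},\dots$, ending with the first of length at least $\ell_k^*$. In a batch of length $\ell$:
   - Play $\alpha_iu$, where $\alpha_i=c/B_i$.
   - Exchange the reports $(\alpha_i,\bar y_i,\bar z_i)$, where bars denote batch averages.
   - Update
$$B_i=\max\Big\{c,\ \max_{J\in\{J_i^-,J_i^+\}}\frac{\sum_{j\in J}\bar z_j+\gamma\sqrt{|J|/\ell}}{\sum_{j\in J}\alpha_j}\Big\}.\tag{2}$$

3. For each $u_a$, take the last batch of a slot in which some team $J$ played it. Let $\hat y_a=\sum_J\bar y_j/\sum_J\alpha_j$ and $\langle\hat\theta,x\rangle=\sum_a\lambda_a(x)\hat y_a$. Define $\hat\mu$ in the same way from the $\bar z_j$.

4. Let $\mathcal D_k'=\{u\in\mathcal D_k:\langle\hat\mu,u\rangle\le c+\epsilon_k\}$, and become alarmed if it is empty. Set
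$$\mathcal D_{k+1}=\Big\{u\in\mathcal D_k':\langle\hat\theta,u\rangle\ge\max_{v\in\mathcal D_k'}\langle\hat\theta,v\rangle-4\kappa\epsilon_k\Big\}.$$

The whole network decides in which direction an agent moves, and its witnesses decide how far. Each message holds $O(N)$ values.

**Theorem 2 (Regret of WPE).** *WPE is fail-safe. In a clean run, with probability at least $1-\delta$,*
$$R_T\le\bar R:=CL\,\kappa\sqrt T\,\big(d\sqrt N+L_N^2\chi_f\big)+CL^3\kappa^2N(N+d).$$

Theorems 1 and 2 match up to logarithmic factors for $T\ge16\kappa^2(d^2+N^3)$. A small change also keeps the regret sublinear when an attack does occur. Both results are proved in Appendix C.

**Proposition 1 (Regret under attack).** *A fail-safe variant of WPE has the following guarantees, each with probability at least $1-\delta$. In a clean run, $R_T\le C\bar R$. Under any attack, each agent has regret at most $C\bar R$.*

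### 2.4 Comparison to the state of the art

Up to logarithmic factors, the rate of Safe-DLUCB can be made fail-safe exactly when $\chi_f\le d\sqrt N$. This holds on every graph and for every $f$ if $N\le d^2$. For larger networks, the answer depends on the topology.

| Graph | $f=1$ | $f=2$ | $f=3$ |
|---|---|---|---|
| Star | $N$ | $N$ | $N$ |
| $k$ equal paths joined at a center | $\sqrt{kN}$ | $N$ | $N$ |
| Path or ring | $\sqrt N$ | $N$ | $N$ |
| 3-edge-connected cubic expander | $\sqrt N$ | $\sqrt N$ | $N$ |
| Complete | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |

*Table 1: The order of $\chi_f$ as $N$ grows.*

In [AT20], topology enters through the spectral gap, in a term polylogarithmic in $T$. Here it enters the coefficient of $\sqrt T$, and a better spectral gap need not help. The star mixes faster than the ring. Yet for $f=1$ and fixed $d$, its regret is larger by a factor of order $\sqrt N$, up to logarithms.

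## 3 Time-Varying Decision Sets

As noted in [AT20], confidence-set algorithms extend to decision sets that change over time. Let agent $i$ receive a set $\mathcal D_{i,t}$ at the start of round $t$, and let $r_{i,t}$ refer to the best safe action of that set.

The sets are *oblivious* if they are fixed before play. They are *adaptive* if they may depend on the parameters, on earlier actions and observations, and on fresh randomness. Write $R^*_{\rm obl}$ and $R^*_{\rm ad}$ for the two minimax regrets.

**Theorem 3 (Lower bounds).** *Let $d\ge5$ and $T\ge16\kappa^2d^2$. For every $G$ and $f$:*

*(a)* $R^*_{\rm obl}\ge C^{-1}\kappa\sqrt T\,(d\sqrt N+\sqrt d\,\chi_f)$.

*(b)* $R^*_{\rm ad}\ge C^{-1}\kappa d\sqrt T\sum_a\sqrt{|U_a|}$ *for any pairwise disjoint exposed sets $U_a$.*

For (b), the environment keeps offering directions orthogonal to a group's own estimate of the error in what it has been told. The measurements then look like pure noise whether or not the error is present. At any round, the environment could switch to the true direction of the error without changing the law of what the group sees. The group must therefore keep the full margin of a learner in every round.

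**Theorem 4 (Upper bounds).** *For every $G$ and $f$,*
$$R^*_{\rm obl}\le CL\kappa\sqrt T\,(d\sqrt N+\sqrt d\,N)+CLdN^2,\qquad R^*_{\rm ad}\le CL\kappa dN\sqrt T.$$

The proofs are in Appendices A and D. Suppose that a constant fraction of the agents have degree at most $f$, as on a star with $f=1$. Their singletons are exposed, so the bounds match. Table 2 lists the rates. The speed-up is the squared ratio of the no-communication regret $\kappa dN\sqrt T$ to the minimax regret.

| Decision sets | Minimax regret | Speed-up |
|---|---|---|
| Fixed | $\kappa\sqrt T(d\sqrt N+N)$ | $\min(N,d^2)$ |
| Oblivious | $\kappa\sqrt T(d\sqrt N+\sqrt d\,N)$ | $\min(N,d)$ |
| Adaptive | $\kappa\sqrt T\,dN$ | $1$ |

*Table 2: Rates for large $T$, up to logarithmic factors. With trusted links, the speed-up is $N$ in all three rows.*

## 4 Conclusion

For a fixed decision set, we determined the regret of fail-safe cooperation on every graph and for every number of corrupted links, up to logarithmic factors. For time-varying sets, our bounds match when a constant fraction of the agents can be cut off individually. The exact rate on other graphs remains open. So do the optimal regret under an actual attack, and the model that counts faulty agents instead of faulty links.

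## A Lower bounds

Fix a fail-safe algorithm. All noise variables are independent standard Gaussians. Put $\theta_*=e_1$, $\mu^0=4ce_1$ and $q=d-1$.

The first coordinate $s$ of an action will range over $[0,1/2]$. Under $\mu^0$, the best safe reward is $1/4$. For $0<h\le c$,
$$s(4c+h)\le c\quad\Longrightarrow\quad\frac14-s\ge\frac{h}{4(4c+h)}\ge\frac{\kappa h}{20}.\tag{3}$$

### A.1 Two lemmas

Take an exposed set $U$ and two instances, with constraint vectors $\mu^0$ and $\mu'$. In the *hybrid run*, no message is altered, the agents of $U$ interact with the second instance, and all other agents interact with the first. For adaptive sets, we require that the sets on each side of $\partial U$ be generated from the history of that side alone.

**Lemma 2 (Hybrid runs).** *In the hybrid run, with probability at least $1-\delta$, all actions of $U$ satisfy $\langle\mu',x\rangle\le c$.*

*Proof.* Attack the second instance with $F=\partial U$. The attacker simulates the agents outside $U$ on the first instance. It feeds them the messages leaving $U$ and delivers their messages to $U$. The agents of $U$ and the simulated agents together follow the law of the hybrid run. The claim is now the fail-safe property. ∎

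**Lemma 3 (Averaging).** *Suppose that in some clean run $\mathbb P(r_{i,t}<a_{i,t})\le1/4$ for all $(i,t)$ in a set $Z$, where the $a_{i,t}$ are positive numbers. Then $\mathbb P(R_T\ge\frac12\sum_Za_{i,t})>\delta$.*

*Proof.* By Markov's inequality, with probability at least $1/2$ the pairs with $r_{i,t}<a_{i,t}$ carry at most half of $\sum_Za_{i,t}$. With probability at least $1-\delta$, all actions are safe, so all $r_{i,t}\ge0$. Finally, $1/2-\delta>\delta$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal D=\{(s,w/2):0\le s\le1/2,\ w\in\mathbb R^q,\ \|w\|_2\le1\}$. It suffices to prove the two terms separately.

**The term $\chi_f$.** Fix $i$ and an exposed set $U\ni i$ of size $n=n_f(i)$. Let $h=1/(2\sqrt{nT})\le c$ and $\mu'=\mu^0+he_1$.

The clean run under $\mu^0$ and the hybrid run differ only in the means of $nT$ measurements, each by at most $h/2$. By the chain rule, their KL divergence is at most $nTh^2/8=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

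Lemma 2 and (3) now give $\mathbb P(r_{i,t}<\kappa h/20)\le\delta+1/8\le1/4$ in the clean run, for every $t$. This run does not depend on $i$. Lemma 3 yields $R^*\ge\kappa\sqrt T\chi_f/80$.

**The term $d\sqrt N$.** We use [LS20, Thm. 24.2]. For $n\ge q/2$ and any policy for the LB on the unit ball of $\mathbb R^q$ with standard Gaussian noise, there is a parameter $\phi$ with $\|\phi\|_2^2=q^2/(48n)$ whose expected regret over $n$ rounds is at least $a:=q\sqrt n/(16\sqrt3)$. That regret always lies in $[0,2n\|\phi\|_2]=[0,8a]$. It is therefore at least $a/2$ with probability at least $1/15$.

Take $n=NT$, so that $\|\phi\|_2\le c$, and let $\mu_*=(4c,-2\phi)$. Then $\|\mu_*\|_2\le1$ and $z=4cs-\langle\phi,w\rangle+\zeta$. A learner on the unit ball can thus simulate the network by playing its vectors $w$ one at a time.

An action is safe exactly when $s\le(1+\kappa\langle\phi,w\rangle)/4$. A safe action therefore has regret at least $\frac\kappa4(\|\phi\|_2-\langle\phi,w\rangle)$. Hence $R_T\ge\kappa a/8$ with probability at least $1/15-\delta>\delta$. ∎

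### A.3 Proof of Theorem 3

For a unit vector $v\perp e_1$, let $S(v)=\{s(e_1+v):0\le s\le1/2\}$.

**Part (a).** The first term follows from Theorem 1. For the second, give all agents the set $S(v_t)$, where $v_t$ cycles through $e_2,\dots,e_d$. Each vector occurs at most $4T/d$ times.

For a pair $(i,t)$, take $U$ and $n$ as in A.2, and let $\mu'=\mu^0+hv_t$ with $h=\sqrt d/(4\sqrt{nT})\le c$. The KL divergence is at most $n(4T/d)h^2/8=1/32$. As before, Lemma 2, (3) and Lemma 3 give $R^*_{\rm obl}\ge\kappa\sqrt{dT}\,\chi_f/160$.

**Part (b): the instance.** The constraint vector is $\mu^0$. Agents outside all the $U_a$ receive $S(e_2)$. For each $U=U_a$ separately, let $n=|U|$ and $\sigma^2=q/(nT)$. In round $t$, all agents of $U$ receive $S(v_t)$, chosen as follows.

Work in $e_1^\perp\cong\mathbb R^q$, and write $s_{j,\tau}$ for the first coordinate of $x_{j,\tau}$. Define
$$\Lambda_t=\sigma^{-2}I+\sum_{\tau<t}\sum_{j\in U}s_{j,\tau}^2v_\tau v_\tau^T,\qquad\hat\nu_t=\Lambda_t^{-1}\sum_{\tau<t}\sum_{j\in U}s_{j,\tau}(z_{j,\tau}-4cs_{j,\tau})v_\tau.$$
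Let $\Pi_t$ be the orthogonal projection onto $\hat\nu_t^\perp$. Draw $g_t\sim\mathcal N(0,\Lambda_t^{-1})$ and put $v_t=\Pi_tg_t/\|\Pi_tg_t\|_2$. Let $\mathbb P$ be the law of the clean run.

**The alternative.** Fix one such $U$, an agent $i\in U$ and a round $t$. Define $\mathbb Q$ by drawing $\nu\sim\mathcal N(0,\sigma^2I)$ and performing the hybrid run with $\mu'=\mu^0+\nu$. The sets follow the same rule, except that for $U$ in round $t$ we use $g_t=\nu-\hat\nu_t$.

For each $\nu$ with $\|\nu\|_2\le1/5$, this is a valid adaptive instance. By Markov's inequality, $\mathbb Q(\|\nu\|_2>1/5)\le25q^2/T\le1/16$.

**The two laws are close.** Under $\mathbb Q$, for $\tau\le t$, the posterior of $\nu$ given the history before round $\tau$ is $\mathcal N(\hat\nu_\tau,\Lambda_\tau^{-1})$. Indeed, $\nu$ enters the likelihood of that history only through the measurements $z$ of $U$.

Take $\tau<t$ and write $\mathbf s=(s_{j,\tau})_{j\in U}$. Condition on the history and on the sets and actions of round $\tau$. Since $v_\tau\perp\hat\nu_\tau$, the residuals $(z_{j,\tau}-4cs_{j,\tau})_{j\in U}$ have law
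$$\mathcal N\big(0,\ I+(v_\tau^T\Lambda_\tau^{-1}v_\tau)\,\mathbf s\mathbf s^T\big)\text{ under }\mathbb Q,\qquad\mathcal N(0,I)\text{ under }\mathbb P.$$
The rank-one term has eigenvalue $\xi\le\sigma^2n/4=q/(4T)$. The KL divergence of the first law from the second is $\frac12(\xi-\log(1+\xi))\le\xi^2/4$.

All other conditional laws agree, up to and including the actions of round $t$. This includes the law of $g_t$, because $\nu-\hat\nu_t\sim\mathcal N(0,\Lambda_t^{-1})$ given the history. The total divergence is thus at most $q^2/(64T)$. As $T\ge400d^2$, the two laws of $s_{i,t}$ are within $0.01$ in total variation.

**The alternative needs a large margin.** Under $\mathbb Q$,
$$\langle\nu,v_t\rangle=\langle g_t,v_t\rangle=\|\Pi_tg_t\|_2.$$
We have $\operatorname{tr}\Lambda_t\le2nT$, so at least $q/2$ eigenvalues of $\Lambda_t^{-1}$ are at least $q/(4nT)$. By interlacing, the covariance of $\Pi_tg_t$ has $k\ge q/2-1\ge q/4$ such eigenvalues.

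A chi-square variable with $k$ degrees of freedom is below $k/400$ with probability at most $(e/400)^{k/2}\le0.09$. So with probability at least $0.91$,
$$\langle\nu,v_t\rangle\ge h:=\frac{q}{80\sqrt{nT}},$$
and $h\le c$. Combining this with Lemma 2 and (3),
$$\mathbb P(r_{i,t}<\kappa h/20)\le0.01+\tfrac1{16}+0.09+\delta\le\tfrac14.$$
Lemma 3 gives $R^*_{\rm ad}\ge\frac{\kappa q\sqrt T}{3200}\sum_a\sqrt{|U_a|}$. ∎

## B Proof of Lemma 1

Put $\omega(U)=\sum_{j\in U}n_f(j)^{-1/2}$. If $U$ is exposed, then $n_f(j)\le|U|$ for all $j\in U$, so
$$\sqrt{|U|}\le\omega(U).\tag{4}$$

By [GH61], there is a tree $\mathcal T$ on the agents with the following property. For each tree edge $xw$, the component $X$ of $\mathcal T-xw$ that contains $x$ minimizes $|\partial X|$ among all sets containing $x$ but not $w$. Call $|\partial X|$ the *value* of the edge.

**Step 1: exposed sets split along the tree.** Let $U$ be exposed, and let $W$ be a connected component of $\mathcal T[U]$. We claim that $W$ is exposed.

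Let $xw$ be a tree edge with $w\in W$ and $x\notin W$, and let $X$ be its side containing $x$. Note that $x\notin U$. For any $U'\subseteq U$, counting links gives
$$|\partial(U'\setminus X)|+|\partial(X\setminus U')|\le|\partial U'|+|\partial X|.$$
The set $X\setminus U'$ contains $x$ but not $w$, so $|\partial(X\setminus U')|\ge|\partial X|$. Thus $|\partial(U'\setminus X)|\le|\partial U'|$.

The sets $X$ obtained in this way cover the complement of $W$. Removing them from $U$ one at a time proves the claim.

**Step 2: the numbering.** Contract all tree edges of value greater than $f$, and call the resulting nodes *blocks*. No exposed set separates the ends of a contracted edge, so exposed sets are unions of blocks.

Root the contracted tree. Join each non-leaf block to a child whose subtree holds the most agents. This partitions the blocks into downward paths. We identify a path $P$ with its set of agents. Number the agents path by path, going down each path one block at a time.

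Let $D_P$ be the set of agents in the subtree of the top block of $P$. It is the whole network or one side of an uncontracted edge, so it is exposed. Moving from the top of a path to its parent at least doubles the number of agents in the subtree. Each agent therefore lies in at most $L_N$ of the sets $D_P$, and by (4),
$$\sum_P\sqrt{|P|}\le\sum_P\omega(D_P)\le L_N\chi_f.\tag{5}$$

**Step 3: the witnesses.** Let $i\in P$. Consider the exposed sets $W$ that are connected in $\mathcal T$ and satisfy $i\in W\subseteq D_P$. The set $D_P$ is one of them, and for each of them $W\cap P$ is an interval. Choose $W_i$ among them to minimize $k_i:=|W_i\cap P|$.

Let $a_i$ be the number of agents from $i$ to the nearer end of $P$, inclusive. Define $a_i'$ in the same way for the team of $i$. Set
$$m_i=\min\{\lceil k_i/2\rceil,\ a_i,\ a_i'\}.$$
Property 1 is immediate.

For property 2, Step 1 lets us assume that the exposed set $W\ni i$ is connected in $\mathcal T$.

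- If $W\not\subseteq D_P$, then $W$ contains $P$ from its top down to $i$. It therefore contains $J_i^-$.
- If $W\subseteq D_P$, then $W\cap P$ is an interval of length at least $k_i$ that contains $i$. It therefore contains $J_i^-$ or $J_i^+$.

**Step 4: the sum.** Fix $P$ and a power of two $k\le N$. Let $Z=\{i\in P:k\le k_i<2k\}$. Among the intervals $W_i\cap P$ with $i\in Z$, choose a maximal disjoint family, and let $b$ be its size. Every other interval meets a chosen one, so $|Z|\le6kb$.

The chosen sets $W_i$ are themselves disjoint. If two of them shared a block, then both, being connected and meeting $P$, would contain the block of $P$ nearest to it.

By (4), $b\sqrt k\le\omega(D_P)$. Hence $\sum_{i\in Z}k_i^{-1/2}\le6\omega(D_P)$. Summing over the at most $L_N$ values of $k$ and using (5),
$$\sum_ik_i^{-1/2}\le6L_N^2\chi_f.$$
Also, $\sum_ia_i^{-1/2}\le4\sum_P\sqrt{|P|}\le4L_N\chi_f$. In the same way, Cauchy–Schwarz gives $\sum_i(a_i')^{-1/2}\le4\sqrt{pN}$. Since $6\sqrt2+4\le13$, property 3 follows. ∎

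## C Analysis of WPE

**Proof of (1).** This is the exchange argument of [BMV23]. Work in the span of $Q$, and choose $u_1,\dots,u_{2d}\in Q$ to maximize the determinant of $V=\sum_au_au_a^T$. Some $u_a$ has $h:=\|u_a\|_{V^{-1}}^2\le1/2$. Replacing it by $x\in Q$ multiplies the determinant by at least $(1-h)(1+\|x\|_{V^{-1}}^2)$. Hence $\|x\|_{V^{-1}}\le1$, and $\lambda_a(x)=u_a^TV^{-1}x$ satisfies (1). ∎

**The good event.** Let $\mathcal E$ be the event that, for every interval $J$ of agents and every interval of $\ell$ rounds, the sums of $\eta$ and of $\zeta$ over these agents and rounds are at most $\gamma\sqrt{|J|\ell}$ in absolute value. It involves only the noise, and $\mathbb P(\mathcal E^c)\le4N^2T^2e^{-\gamma^2/2}\le\delta$. We work on $\mathcal E$.

### C.1 Proof of Theorem 2: safety

Fix an attack, and let $U$ be the component of agent $i$ in $G-F$. Suppose that $i$ is not alarmed at the end of an exchange.

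Then no agent of $U$ was alarmed before the second half of that exchange, and all agents of $U$ hold the same table. Otherwise an alarm would be present after the first comparison round, and would reach $i$ over intact links within $N-1$ more rounds.

The same holds for all earlier exchanges. So the agents of $U$ have computed the same sets and spanners, and their entries in the table of $i$ are authentic.

By Lemma 1, one of $J_i^-,J_i^+$ lies in $U$. All its members played multiples of the same point $u$ as $i$. For this group, the fraction in (2) is at least $\langle\mu_*,u\rangle$. Thus $B_i\ge\max(c,\langle\mu_*,u\rangle)$, which also holds for the initial value $B_i=1$.

It follows that $(c/B_i)u$ is a safe element of $\mathcal D$. The only other action played is $0$.

### C.2 Proof of Theorem 2: regret

Consider a clean run. We prove by induction on $k$ that $x_*\in\mathcal D_k$ and that, for all $u\in\mathcal D_k$,
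$$\langle\mu_*,u\rangle\le b_k:=c+4\epsilon_k,\qquad\langle\theta_*,x_*-u\rangle\le12\kappa\epsilon_k.\tag{6}$$
In particular, no alarm occurs. The case $k=1$ follows from Assumption 2. Assume the claim for $k$.

**The bounds $B_i$.** Let $\bar B=\max_jB_j$ during a batch of length $\ell$. Since $\alpha_j\ge c/\bar B$, the update (2) gives
$$B_i^{\rm new}\le b_k+\frac{2\gamma\kappa\bar B}{\sqrt{m_i\ell}}\le b_k+\frac{\bar B}2.\tag{7}$$
After $s$ batches of a slot, $\bar B\le2b_k+2^{-s}$. So $\bar B\le3b_k$ in the last warm-up batch and in all main batches.

A main batch of length $\ell$ follows a batch of length at least $\ell/2$. By (7), it is played with $B_i\le b_k(1+9\gamma\kappa/\sqrt{m_i\ell})$. Hence $1-\alpha_i\le4\kappa\epsilon_k+9\gamma\kappa/\sqrt{m_i\ell}$. Together with (6) and $r_{i,t}\le2$, this shows that in a main batch
$$r_{i,t}\le16\Delta_k+\frac{9\gamma\kappa}{\sqrt{m_i\ell}}.\tag{8}$$

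**The induction step.** Note that $\kappa b_k\le5\kappa\epsilon_k/\Delta_k$. The error of $\hat y_a$ as an estimate of $\langle\theta_*,u_a\rangle$ is at most
$$3\gamma\kappa b_k\sqrt{\frac{2p}{N\ell_k^*}}\le\frac{\epsilon_k}{\sqrt{2d}}.$$
By (1), $|\langle\hat\theta-\theta_*,x\rangle|\le\epsilon_k$ on $\mathcal D_k$. The same holds for $\hat\mu$.

Thus $x_*\in\mathcal D_k'$, and every $u\in\mathcal D_k'$ has $\langle\mu_*,u\rangle\le c+2\epsilon_k=b_{k+1}$. The action $u/(1+2\kappa\epsilon_k)$ is then safe, so $\langle\theta_*,u\rangle\le\langle\theta_*,x_*\rangle+2\kappa\epsilon_k$. It follows that $\langle\hat\theta,u-x_*\rangle\le4\kappa\epsilon_k$, so $x_*$ is not eliminated.

Every $u\in\mathcal D_{k+1}$ has $\langle\theta_*,x_*-u\rangle\le6\kappa\epsilon_k=12\kappa\epsilon_{k+1}$. This completes the induction.

**Completing the proof.** Since $\ell_k^*\ge4^k/N$, only $K=O(L)$ phases begin. We use $\rho p\le4d$ and $\rho N\le N+2d$. The regret has three parts.

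*Overhead.* Each of the at most $\rho K$ slots has $O(L)$ exchanges. Its warm-up batches and first main batch take $O(L^2\kappa^2)$ rounds. All these rounds cost $O(N\rho K(LN+L^2\kappa^2))$, which is $O(L^3\kappa^2N(N+d))$.

*The first term of (8).* Let $T_k$ be the number of remaining rounds of phase $k$. A second main batch occurs only if $\ell_{\min}<\ell_k^*$, so $T_k\le4\rho\ell_k^*$. Therefore $NT_k\Delta_k\le120\gamma\kappa d\sqrt{NT_k}$. By Cauchy–Schwarz, these terms sum to $O(L\kappa d\sqrt{NT})$.

*The second term of (8).* Let $\Sigma=\sum_im_i^{-1/2}$. Main batches double in length, so a slot with $n$ main rounds contributes $O(\gamma\kappa\Sigma\sqrt n)$, even if the horizon truncates it. The total is $O(\gamma\kappa\Sigma\sqrt{\rho KT})$. If $\rho=1$, Lemma 1 gives $\Sigma\le13L_N^2\chi_f+4\sqrt{2dN}$. If $\rho>1$, then $p=N$ and $\Sigma\sqrt\rho\le N\sqrt\rho\le2\sqrt{dN}$.

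Adding the three parts proves the theorem. ∎

### C.3 Proof of Proposition 1

Run WPE with confidence $\delta/4$. After every $N$ of its rounds, pause it for one round. In these inserted rounds, each agent runs a private copy of the single-agent WPE. An alarmed agent now starts a fresh single-agent WPE instead of playing $0$. All single-agent copies use confidence $\delta/(4N)$.

We work on the good events of all these algorithms. All actions are then safe, and all regrets are nonnegative.

Let $R_i^{\rm o}$ and $R_i^{\rm ins}$ be the regret of agent $i$ so far in ordinary and in inserted rounds. By Theorem 2, $NR_i^{\rm ins}\le C\bar R$.

After each inserted round, the agent computes $Y_i$, which is $N$ times its total reward in inserted rounds minus its total reward in ordinary rounds. Then $Y_i$ equals $R_i^{\rm o}-NR_i^{\rm ins}$ plus a subGaussian term with variance proxy at most $2NT$. Except with probability $\delta/4$, we therefore have $|Y_i-R_i^{\rm o}|\le C_1\bar R$ for all unalarmed agents at all these times.

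Let the agent become alarmed when $Y_i>C_2\bar R$, for a large enough constant $C_2$. In a clean run this never happens, and $R_T\le C\bar R$. Under attack, $R_i^{\rm o}\le(C_1+C_2)\bar R+2N$ until the agent is alarmed. Its regret afterwards is at most $C\bar R$. ∎

## D Proof of Theorem 4

### D.1 Oblivious sets

**The algorithm.** After choosing each action, an agent tosses a fair coin. On heads the record $(x,y,z)$ is *public* and is flooded. On tails it is *private* and is never sent.

Let $A_t=I+\sum xx^T$, summed over the public records of rounds up to $t-N$. Let $\hat\theta_t,\hat\mu_t$ be the corresponding ridge estimates. Under attack, each agent computes these from what it has received. Let $H_{i,t}$ and $\tilde\mu_{i,t}$ be the analogous matrix and estimate from the private records of agent $i$.

Put $\beta=C\sqrt{dL}$. As in [HTA24], the agent picks an optimistic direction and then scales it:
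$$u\in\arg\max\Big\{\langle\hat\theta_t,v\rangle+\beta\|v\|_{A_t^{-1}}:\ v\in\mathcal D_{i,t},\ \langle\hat\mu_t,v\rangle-\beta\|v\|_{A_t^{-1}}\le c\Big\},$$
$$B=c+2\beta\|u\|_{A_t^{-1}}+2\gamma\|u\|_{H_{i,t}^{-1}}.$$
It tests whether $\langle\tilde\mu_{i,t},u\rangle+\gamma\|u\|_{H_{i,t}^{-1}}\le B$. If so, it plays $x_{i,t}=\alpha u$ with $\alpha=c/B$. Otherwise it plays $0$ from then on.

**Safety.** Generate the noise of public and of private rounds from independent arrays. Fix an attack and an agent $i$, and consider the modified run in which $i$ ignores its tests.

In that run, no action, message or decision set depends on the private noise of $i$. This is where obliviousness is used. Condition on all other randomness. The error $\langle\tilde\mu_{i,t}-\mu_*,u\rangle$ is then a bias of at most $\|u\|_{H_{i,t}^{-1}}$ plus a $\|u\|_{H_{i,t}^{-1}}$-subGaussian variable. Except with probability $2Te^{-2L}\le\delta/(4N)$,
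$$|\langle\tilde\mu_{i,t}-\mu_*,u\rangle|\le\gamma\|u\|_{H_{i,t}^{-1}}\quad\text{in every round.}\tag{9}$$
The real run agrees with the modified one up to and including the first failed test of $i$. By (9), a passed test implies $\langle\mu_*,u\rangle\le B$, so the action is safe. A union bound over $i$ shows that the algorithm is fail-safe.

**Instantaneous regret.** Consider a clean run. By the self-normalized bound [APS11, Thm. 2], with probability at least $1-\delta/4$ both $\|\hat\theta_t-\theta_*\|_{A_t}$ and $\|\hat\mu_t-\mu_*\|_{A_t}$ are at most $\beta$ for all $t$.

Then $\langle\mu_*,u\rangle\le c+2\beta\|u\|_{A_t^{-1}}$, so by (9) no test fails. The best safe action is feasible in the maximization. Its reward, which lies in $[0,1]$, is thus at most $\langle\theta_*,u\rangle+2\beta\|u\|_{A_t^{-1}}$. Since $1-\alpha=\kappa\alpha(B-c)$,
$$r_{i,t}\le(1-\alpha)+2\beta\|x_{i,t}\|_{A_t^{-1}}\le4\kappa\beta\|x_{i,t}\|_{A_t^{-1}}+2\kappa\gamma\|x_{i,t}\|_{H_{i,t}^{-1}}.\tag{10}$$

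**A subsampled potential.** Let $x_n$ be at most $NT$ adaptively chosen vectors in the unit ball, each followed by a fair coin $\xi_n\in\{0,1\}$. Put $V_n=I+\sum_{m<n}\xi_mx_mx_m^T$ and $a_n=\|x_n\|_{V_n^{-1}}^2\le1$.

The elliptical potential lemma [APS11, Lem. 11] gives $\sum_n\xi_na_n\le2d\log(1+NT)$. For $a\in[0,1]$ we have $\frac12(e^{a/4}+e^{-3a/4})\le1$. So $\exp\sum_n(a_n/4-\xi_na_n)$ is a supermartingale. Markov's inequality gives $\sum_na_n\le CdL$, except with probability $\delta/(4N)$.

Apply this to the private records of each agent. By Cauchy–Schwarz, the last term of (10) sums to $O(L\kappa N\sqrt{dT})$.

Apply it also to all public records, ordered by round and then by agent. For a play $n$ in round $t$, we have $A_t\preceq V_n\preceq A_{t+N}$. We handle the delay by the determinant argument of [AT20].

- If $\det A_{t+N}\le2\det A_t$, then $\|x_n\|_{A_t^{-1}}^2\le2a_n$. Over these rounds, the first term of (10) sums to $O(L\kappa d\sqrt{NT})$.
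- Each residue class modulo $N$ contains at most $d\log_2(1+NT)$ other rounds. Each costs at most $2N$, for a total of $O(LdN^2)$.

This proves the first bound.

### D.2 Adaptive sets

Each agent runs the same rule on all of its own records, with no communication, no test, and $B=c+2\beta\|u\|_{A_t^{-1}}$. The self-normalized bound holds for adaptive sets, and we apply it with confidence $\delta/N$ per agent.

It gives $\langle\mu_*,u\rangle\le B$, so all actions are safe. It also gives (10) without its last term. The elliptical potential lemma then bounds the regret of each agent by $CL\kappa d\sqrt T$. ∎
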